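# How Many Components Does an Online Density Estimator Need? Minimax Regret of Finite Mixtures for Drifting Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study log-loss prediction against a drifting member of a fixed $d$-parameter exponential family, $d\ge2$, whose covariance is continuous and nondegenerate on a convex body $S$ of natural parameters. The observations form an individual sequence with a bounded empirical second moment. For horizon $T$ and total drift $C$ between a constant and $T$, Gokcesu and Kozat obtain regret $O(\sqrt{CT})$ with a mixture of $O(\log T)$ densities whose parameters lie in $S$. We show that $N$ such components can achieve regret $T^{1/3}C^{2/3}+N^{-2/(d-1)}\sqrt{CT}$, up to logarithmic factors. We prove a matching lower bound when $S$ has a smooth boundary and the sufficient statistic fills a solid cone up to bounded gaps, as in the Gaussian location and product Poisson families. In that case, the square-root bound is optimal up to logarithms for every estimator with polylogarithmically many components, although the loss is strongly convex. The cube-root rate then takes about $(T/C)^{(d-1)/12}$ components. When $S$ is a polytope, $O(\log T)$ components attain the cube-root rate up to logarithms.**

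***Index Terms*— Dynamic regret, exponential family, individual sequence, lower bound, mixture-of-experts, online density estimation, polytope approximation.**

## I. Introduction

An estimator that tracks a changing source often announces a mixture of a few candidate densities. The number of candidates determines the cost of storing, transmitting and evaluating the forecast. In this paper, we ask how much regret each additional candidate removes.

We use the model of Gokcesu and Kozat [1] and identify each observation with its sufficient statistic $z\in\mathbb R^d$, $d\ge2$. After a change of sign, the densities are

$$f_\alpha(z)=\exp(\langle\alpha,z\rangle-A(\alpha)),\qquad\alpha\in S, \tag{1}$$

with respect to a base measure with support $\mathcal Z$. The feasible set $S$ is compact and convex with nonempty interior. We assume that $A$ is finite and twice continuously differentiable on $S$, boundary included, with a positive definite Hessian. This holds for every minimal family when $S$ lies in the interior of the natural parameter space. We write $\mu_\alpha=\nabla A(\alpha)$ for the mean, $\mathbb B$ for the Euclidean unit ball, and

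$$D=\max_{\alpha\in S}\|\alpha\|,\qquad M=\max_{\alpha\in S}\|\mu_\alpha\|,\qquad h_S(g)=\max_{\alpha\in S}\langle\alpha,g\rangle .$$

In round $t$, the estimator announces a density $q_t$ and then sees $z_t\in\mathcal Z$. Its regret against $\alpha_1,\dots,\alpha_T\in S$ is

$$R_T=\sum_{t=1}^T\big(\log f_{\alpha_t}(z_t)-\log q_t(z_t)\big). \tag{2}$$

The drift and the empirical second moment are

$$C_\alpha=\sum_{t=2}^T\|\alpha_t-\alpha_{t-1}\|,\qquad\phi_2=\frac1T\sum_{t=1}^T\|z_t\|^2. \tag{3}$$

An *$N$-component estimator* announces in every round a density of the form

$$q_t=\sum_{i=1}^Nw_{t,i}f_{v_{t,i}},\qquad v_{t,i}\in S,\quad w_{t,i}\ge0,\quad\sum_iw_{t,i}=1. \tag{4}$$

The weights and parameters may depend on the past in any way. Let $\mathcal R_N(T,C)$ be the infimum, over these estimators, of the supremum of $R_T$ over all sequences with $\phi_2\le\Phi$ and $C_\alpha\le C$. Here, $\Phi>\max_{\alpha\in S}\mathbf E_\alpha\|z\|^2$ is fixed, so typical samples from the model are admissible.

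Throughout, $4D\le C\le T$ and $T$ is sufficiently large. All constants, including this threshold on $T$, may depend on the family, $S$ and $\Phi$. They never depend on $N$, $T$ or $C$.

The estimator of [1] mixes projected gradient learners [2] with different learning rates. It has the form (4) with $N=O(\log T)$, and its regret is $O(\sqrt{CT})$. This guarantee depends on the data only through empirical moments, so it permits arbitrarily large observations.

The order $\sqrt{CT}$ is optimal for general convex losses [3]. For exp-concave or strongly convex losses with bounded gradients, Baby and Wang [4], [5] obtained the order $T^{1/3}C^{2/3}$, up to logarithms. Recent work treats general domains and settles the dependence on the dimension [6]–[8]. These results show that one component suffices when $\mathcal Z$ is bounded, but they do not apply under a bound on $\phi_2$ alone. Zhang, Zhao and Sugiyama [9] reach the cube-root rate for mixable losses that are smooth on all of $\mathbb R^d$. Their result covers Gaussian locations, using a continuous mixture that is not confined to $S$.

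For stationary misspecified sources, one-component codes are known to lose a constant factor in the $\log T$ redundancy [10], [11]. Learners that are charged the best of several points are studied in [12], with bounded Lipschitz losses and a static benchmark. We are not aware of earlier bounds that quantify how dynamic log-loss regret decreases with $N$.

We prove the following results.

1) For every family and every $S$ as above,
$$\mathcal R_N(T,C)=O\Big(T^{1/3}C^{2/3}\log^{5/3}T+\big(\log^2T/N\big)^{2/(d-1)}\sqrt{CT}\Big).$$

2) If $S$ is a polytope, the second term can be removed with $O(\log T)$ components.

3) If $S$ has a $C^2$ boundary and $\mathcal Z$ comes within a bounded distance of every point of a solid cone, then
$$\mathcal R_N(T,C)=\Omega\Big(T^{1/3}C^{2/3}+N^{-2/(d-1)}\sqrt{CT}\Big).$$

The resource that we count is the size of the forecast. Our estimator knows $T$, and we do not claim that it is as fast as that of [1]. The lower bound concerns individual sequences, as the guarantee of [1] does. It is not a statement about expected regret under a correctly specified source.

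Section II equips the gradient learners with restarts. Section III compresses a mixture of these learners to $N$ components and proves the upper bounds. Section IV gives the lower bound and examples, and Section V concludes.

## II. Restarted Basic Estimators

Let $\ell_1,\dots,\ell_T$ be convex differentiable functions on $S$ with $\|\nabla\ell_t\|\le G_t$, and put $V=\sum_tG_t^2$. The basic estimator with learning rate $\eta$ moves from $b_t$ to

$$b'_{t+1}=P_S\big(b_t-\eta\nabla\ell_t(b_t)\big), \tag{5}$$

where $P_S$ is the Euclidean projection. If $b_{t+1}=b'_{t+1}$ in every round, then every comparator sequence in $S$ satisfies

$$\sum_t\big(\ell_t(b_t)-\ell_t(\alpha_t)\big)\le\frac{D(2.5D+C_\alpha)}\eta+\frac{\eta V}2. \tag{6}$$

This is the bound of [2] in the form of [1, Th. 1], whose proof uses only convexity.

We now allow restarts. Let $\mathcal G\subset S$ be a $(D/T)$-net with at most $(3T)^d$ points, and set

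$$\mathcal H=\{2^i:i\in\mathbb Z,\ 1/T\le2^i\le T\},\qquad L=(d+1)\log(3T).$$

An *expert* $b$ consists of a rate $\eta\in\mathcal H$, a set of restart times containing $1$, and a point of $\mathcal G$ for each restart time. At a restart time, $b_t$ is the prescribed point. At all other times, $b_t=b'_t$.

We give the experts a prior $p_1$ of the fixed-share type [13]. The rate and the restart points are uniform, and each $t\ge2$ is a restart time independently with probability $1/T$. Since $(1-1/T)^{T-1}\ge1/e$ and $e|\mathcal H|\le3T$, an expert with $j$ restarts after time $1$ has

$$p_1(b)\ge e^{-(j+1)L}. \tag{7}$$

The next lemma uses the fact that a learner pushed far from the comparator has gained enough to pay for a restart. A similar cancellation is used for Gaussian learners in [8].

*Lemma 1:* For every $K>0$, every $\eta\in\mathcal H$ and every comparator sequence, some expert $b$ satisfies

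$$\sum_t\big(\ell_t(b_t)-\ell_t(\alpha_t)\big)+K\log\frac1{p_1(b)}\le C_\alpha\sqrt{\frac{2KL}\eta}+\frac{\eta V}2+KL+\frac{D^2}2. \tag{8}$$

*Proof of Lemma 1:* Put $\lambda=KL$. Restart at time $1$ and whenever $\|b'_t-\alpha_t\|^2>2\eta\lambda$, each time at a net point nearest to $\alpha_t$. Define

$$\Delta_t=\frac{\|b_t-\alpha_t\|^2}{2\eta},\qquad\Delta'_t=\frac{\|b'_{t+1}-\alpha_t\|^2}{2\eta}.$$

Convexity and the nonexpansiveness of $P_S$ give

$$\ell_t(b_t)-\ell_t(\alpha_t)\le\Delta_t-\Delta'_t+\eta G_t^2/2. \tag{9}$$

At a restart, $\Delta_t\le D^2/(2T)$, because $\eta\ge1/T$. The function $H(x)=\min\{x^2/(2\eta),\lambda\}$ is $\sqrt{2\lambda/\eta}$-Lipschitz. Hence, for $t\ge2$,

$$\begin{aligned}\Delta_t+\lambda\mathbf 1\{t\text{ is a restart}\}&\le H(\|b'_t-\alpha_t\|)+\frac{D^2}{2T}\\&\le\Delta'_{t-1}+\sqrt{\frac{2\lambda}\eta}\,\|\alpha_t-\alpha_{t-1}\|+\frac{D^2}{2T}.\end{aligned} \tag{10}$$

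Summing (9) and (10) and using (7) gives (8). □

The best $\eta$ in (8) gives the order $V^{1/3}C_\alpha^{2/3}$. However, a Bayes mixture of these experts has far too many components.

## III. Universal Density Estimation With $N$ Components

We weight the experts with a small learning rate $1/K$ and compress the resulting distribution in every round. The compression error will be a linear function of the parameter. One additional gradient learner can then absorb it.

### A. Compressing a Mixture

Set

$$\beta=d\log_2(1+DT),\qquad W=16d\beta L,\qquad K_0=W^2,$$

so that $\beta\ge1$ and $L\le K_0=O(\log^4T)$. For a finitely supported probability measure $\pi$ on $S$, write

$$\psi_\pi(y)=\log\int e^{\langle\alpha,y\rangle}\,d\pi(\alpha).$$

Our first lemma replaces $\pi$ by $O(\log T)$ atoms, up to a small multiple of the envelope $e^{h_S}$. Its volume argument is in the spirit of the outlier removal of Dunagan and Vempala [14].

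*Lemma 2:* There is a probability measure $\pi_0$ on $S$ with $O(\log T)$ atoms and the same first and second moments as $\pi$, such that for all $\|g\|\le T$,

$$e^{K_0\psi_\pi(g/K_0)}\le\int e^{\langle\alpha,g\rangle}\,d\pi_0+2e^{h_S(g)-L}. \tag{11}$$

*Proof of Lemma 2:* For a nonempty finite set $E\subset S$, let $\mathrm v(E)$ be the volume of $\operatorname{conv}(E)+T^{-1}\mathbb B$. Any two values of $\mathrm v$ differ by a factor of at most $(1+DT)^d=2^\beta$.

We split the atoms of $\pi$ into layers. The next layer is a nonempty set $E$ of unused atoms that maximizes $\pi(E)^\beta/\mathrm v(E)$. Comparison with the set of all unused atoms shows that $E$ carries at least half of their mass. After $O(L)$ layers, the remainder has mass at most $e^{-L}$, and we stop.

For each layer $E$, and for the remainder if it is nonempty, let $\pi_E$ be the conditional measure. By Carathéodory's theorem, some probability measure $\hat\pi_E$ on at most $\binom{d+2}2$ points of $E$ has the same first and second moments. Put $\pi_0=\sum_E\pi(E)\hat\pi_E$. We claim that every layer satisfies

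$$\Big(\int e^{\langle\alpha,g\rangle/K_0}\,d\pi_E\Big)^{K_0}\le\max\Big\{\int e^{\langle\alpha,g\rangle}\,d\hat\pi_E,\ e^{h_S(g)-L}\Big\}. \tag{12}$$

Let $h$ and $h-w$ be the largest and smallest values of $\langle\alpha,g\rangle$ on $E$.

*Case 1: $w\le W$.* Let $u$ be $\langle\alpha,g\rangle$ minus its mean. Then $|u|\le W$ on $E$, and $u$ has the same second moment $s\le K_0$ under $\pi_E$ and $\hat\pi_E$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and

$$e^u\ge1+u+\frac{u^2}{2+W}\qquad(u\ge-W).$$

The latter follows from $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$. Since $W\ge4$,

$$\Big(\int e^{u/K_0}d\pi_E\Big)^{K_0}\le e^{s/K_0}\le1+\frac{2s}{W^2}\le1+\frac s{2+W}\le\int e^u\,d\hat\pi_E .$$

*Case 2: $w>W$.* Let $E'=\{\alpha\in E:\langle\alpha,g\rangle\ge h-w/(4d)\}$. Let $\Sigma$ be the largest $(d-1)$-dimensional volume of a section of $\operatorname{conv}(E)+T^{-1}\mathbb B$ orthogonal to $g$. The two cones over this section give $\mathrm v(E)\ge\Sigma w/(d\|g\|)$.

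On $\operatorname{conv}(E')+T^{-1}\mathbb B$, the function $\langle\cdot,g\rangle$ varies by at most $w/(4d)+2\le w/(2d)$. Hence $\mathrm v(E')\le\Sigma w/(2d\|g\|)\le\mathrm v(E)/2$. The maximality of $E$ now gives

$$\pi_E(E')\le2^{-1/\beta}\le1-\frac1{2\beta}.$$

Using $1-e^{-x}\ge x/2$ on $[0,1]$, we get

$$\int e^{(\langle\alpha,g\rangle-h)/K_0}d\pi_E\le1-\frac{1-e^{-W/(4dK_0)}}{2\beta}\le1-\frac L{K_0}.$$

Since $h\le h_S(g)$, this proves (12).

For the remainder, the left side of (12) is at most $e^{h_S(g)}$. Averaging with the weights $\pi(E)$ and using the convexity of $x\mapsto x^{K_0}$ gives (11). □

We next replace the envelope in (11) by finitely many atoms. We need two classical facts.

The first is due to Dudley [15] and Bronshtein and Ivanov [16]. Let $X$ be a nonempty compact convex subset of a ball of radius $\rho$, and let $0<\epsilon\le1$. Then some $X'\subset X$ with $O(\epsilon^{-(d-1)/2})$ points satisfies

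$$\max_{x'\in X'}\langle x',g\rangle\ge\max_{x\in X}\langle x,g\rangle-\frac{\epsilon\rho\|g\|}2\qquad\text{for all }g. \tag{13}$$

To see this, assume $X\subset\mathbb B$, and project a $\sqrt\epsilon$-net of the sphere of radius $2$ onto $X$. Given a unit vector $u$, let $x$ maximize $\langle\cdot,u\rangle$ on $X$, and choose $\tau\ge1$ so that $y=x+\tau u$ lies on that sphere. Let $y'$ be a nearest net point and $x'=P_X(y')$. Since $\langle y'-x',x-x'\rangle\le0$,

$$\tau\langle u,x-x'\rangle\le\langle y-y',x-x'\rangle-\|x-x'\|^2\le\epsilon/4 .$$

The second fact is Sion's theorem [17]. Suppose that a real function on a product of compact convex sets is upper semicontinuous and quasiconcave in its first variable, and lower semicontinuous and quasiconvex in its second. Then the maximum over the first variable and the minimum over the second can be interchanged.

*Lemma 3:* Let $a\in S$ and $1/T\le\epsilon\le1$. There is a set $Y\subset S$ of $O(\epsilon^{-(d-1)/2}\log^2T)$ points such that $\hat\pi=\pi_0+2e^{-L}\sum_{v\in Y}\delta_v$ satisfies, for all $\|g\|\le T$,

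$$\log\int e^{\langle\alpha,g\rangle}d\hat\pi\ \ge\min_{\|\theta\|\le\epsilon\|g\|}\Big\{\langle a,\theta\rangle+2K_0\,\psi_\pi\Big(\frac{g-\theta}{2K_0}\Big)\Big\}-\frac{K_0+D}T. \tag{14}$$

*Proof of Lemma 3:* Let $I(x)=\sup_y\{\langle x,y\rangle-\psi_\pi(y)\}$. This function is nonnegative, convex and lower semicontinuous. It is finite exactly on the convex hull $Q$ of the atoms of $\pi$. By convex duality,

$$K\psi_\pi(y/K)=\max_{x\in Q}\{\langle x,y\rangle-KI(x)\}\qquad(K>0). \tag{15}$$

We first show that each $x\in S$ has a point $v(x)\in S$ such that, for all $\|g\|\le T$,

$$\log\Big(\int e^{\langle\alpha,g\rangle}d\pi_0+2e^{\langle v(x),g\rangle-L}\Big)\ge\langle x,g\rangle-K_0\min\{I(x),1\}. \tag{16}$$

If $I(x)\ge1$, take $v(x)=x$ and use $L\le K_0$. Otherwise, consider

$$F(v,g)=\log\Big(\int e^{\langle\alpha,g\rangle}d\pi_0+2e^{\langle v,g\rangle-L}\Big)-\langle x,g\rangle$$

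on $S\times T\mathbb B$. It is continuous and convex in $g$. It is quasiconcave in $v$, being an increasing function of $\langle v,g\rangle$. By (11) and (15), $\min_g\max_vF\ge-K_0I(x)$. Sion's theorem gives a single $v(x)$ that works for all $g$, which proves (16).

Now let $s$ run over $2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$, and let $\rho$ run over $2D\,2^{-i}$ with $0\le i\le\lceil2\log_2T\rceil$. The sets

$$X_{s,\rho}=\{x\in S:\min\{I(x),1\}\le s,\ \|x-a\|\le\rho\}$$

are compact and convex. For each nonempty one, choose $X'_{s,\rho}$ as in (13). Let $Y$ consist of the points $v(x')$ for all $x'$ in these finite sets.

Given $x\in Q$, take the smallest $s$ and $\rho$ with $x\in X_{s,\rho}$. Then $s\le2I(x)+1/T$ and $\rho\le2\|x-a\|+2D/T^2$. Applying (16) at the point of $X'_{s,\rho}$ that maximizes $\langle\cdot,g\rangle$, we obtain

$$\log\int e^{\langle\alpha,g\rangle}d\hat\pi\ge\langle x,g\rangle-2K_0I(x)-\epsilon\|g\|\|x-a\|-\frac{K_0+D}T. \tag{17}$$

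Write $-\epsilon\|g\|\|x-a\|=\min_{\|\theta\|\le\epsilon\|g\|}\langle a-x,\theta\rangle$. Maximize (17) over $x\in Q$, interchange the maximum and the minimum by Sion's theorem, and use (15). This gives (14). □

It remains to account for the normalization $A$. Define

$$J_m(\alpha)=A(\alpha)-A(m)-\langle\mu_m,\alpha-m\rangle .$$

Our assumption on $A$ gives constants $\sigma,\Lambda>0$ such that, for $\alpha,m\in S$,

$$\sigma\|\alpha-m\|^2\le J_m(\alpha)\le e^{J_m(\alpha)}-1\le\Lambda\|\alpha-m\|^2. \tag{18}$$

Moreover, by (1),

$$\log f_\alpha(z)=\log f_m(z)+\langle\alpha-m,z-\mu_m\rangle-J_m(\alpha). \tag{19}$$

From now on, $n_0=\lceil\Lambda/\sigma\rceil$ and $K=2n_0K_0=O(\log^4T)$.

*Lemma 4:* Let $\pi$ be a finitely supported probability measure on $S$, let $a\in S$, and let $1/T\le\epsilon\le1$. There is a mixture $q$ of the form (4), with $O(\epsilon^{-(d-1)/2}\log^2T)$ components, that has the following property. For each $z$ with $\|z\|+M\le T$, some $\theta$ with $\|\theta\|\le\epsilon(\|z\|+M)$ satisfies

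$$\log q(z)\ge K\log\int\exp\Big(\frac{\log f_\alpha(z)-\langle\alpha-a,\theta\rangle}K\Big)d\pi(\alpha)-O(K/T). \tag{20}$$

*Proof of Lemma 4:* Send each $m\in S$ to the mean of the probability measure proportional to $e^{-J_m/K}\pi$. This is a continuous map of $S$ into itself, so Brouwer's theorem gives a fixed point $m$. Let $\tilde\pi$ be the corresponding measure, and put $s=\int\|\alpha-m\|^2d\tilde\pi$. By Jensen's inequality and (18),

$$\int e^{-J_m/K}d\pi=\Big(\int e^{J_m/K}d\tilde\pi\Big)^{-1}\le e^{-\sigma s/K}.$$

Put $g=z-\mu_m$. By (19), the first term on the right of (20) is at most

$$\log f_m(z)-\langle m,g\rangle+\langle a,\theta\rangle+K\psi_{\tilde\pi}\Big(\frac{g-\theta}K\Big)-\sigma s. \tag{21}$$

Let $\bar\pi$ be the law of the average of $n_0$ independent draws from $\tilde\pi$. It is finitely supported in $S$, and

$$\int\|\alpha-m\|^2d\bar\pi=\frac s{n_0},\qquad2K_0\,\psi_{\bar\pi}\Big(\frac y{2K_0}\Big)=K\psi_{\tilde\pi}\Big(\frac yK\Big). \tag{22}$$

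Apply Lemmas 2 and 3 to $\bar\pi$ to get $\hat\pi$, and define

$$q=\frac1\Gamma\int f_\alpha\,e^{J_m(\alpha)}d\hat\pi(\alpha),\qquad\Gamma=\int e^{J_m}d\hat\pi .$$

This mixture does not depend on $z$. The measure $\pi_0$ has the first two moments of $\bar\pi$, and the added atoms have total mass $2e^{-L}|Y|=O(1/T)$. Thus (18) gives $\Gamma\le1+\Lambda s/n_0+O(1/T)$, so that $\log\Gamma\le\sigma s+O(1/T)$. By (19),

$$\log q(z)\ge\log f_m(z)-\langle m,g\rangle+\log\int e^{\langle\alpha,g\rangle}d\hat\pi-\sigma s-O(1/T).$$

Let $\theta$ attain the minimum in (14) for $\bar\pi$. By (22), the right side of the last display is at least (21) minus $O(K/T)$. □

### B. The Estimator and Its Regret

Algorithm 1 charges the experts for the correction $\theta_t$ from Lemma 4. The point $a_t$ runs a basic estimator on the corrections alone. It therefore sees gradients that are smaller than the original ones by the factor $\epsilon$.

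**Algorithm 1** Compressed Universal Density Estimator

1. Input $\epsilon\in[1/T,1]$ and a rate $\eta'>0$. Start from the prior $p_1$ and any $a_1\in S$.
2. For $t=1,\dots,T$, perform steps 3–8.
3. Let $\pi_t$ be the law of $b_t$ when the expert $b$ is drawn from $p_t$.
4. Announce the mixture $q_t$ of Lemma 4 for $(\pi_t,a_t,\epsilon)$.
5. Observe $z_t$ and take $\theta_t$ from Lemma 4. If $\|z_t\|+M>T$, take $\theta_t=0$.
6. Form the loss $\ell_t(\alpha)=-\log f_\alpha(z_t)+\langle\alpha-a_t,\theta_t\rangle$.
7. Set $p_{t+1}(b)\propto p_t(b)e^{-\ell_t(b_t)/K}$, and advance every expert with $\ell_t$.
8. Set $a_{t+1}=P_S(a_t+\eta'\theta_t)$.

*Theorem 1:* Under the assumptions of Section I, for every $N\ge1$,

$$\mathcal R_N(T,C)=O\Big(T^{1/3}C^{2/3}\log^{5/3}T+\min\Big\{1,\Big(\frac{\log^2T}N\Big)^{2/(d-1)}\Big\}\sqrt{CT}\Big). \tag{23}$$

*Proof of Theorem 1:* Since $\phi_2\le\Phi$, we have $\|z_t\|+M\le\sqrt{\Phi T}+M\le T$ in every round. Sum (20) over $t$. As in the aggregating algorithm [18], the normalizers of the weights telescope. Hence every expert $b$ satisfies

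$$\begin{aligned}-\sum_t\log q_t(z_t)&\le-K\log\sum_{\tilde b}p_1(\tilde b)\,e^{-\sum_t\ell_t(\tilde b_t)/K}+O(K)\\&\le\sum_t\ell_t(b_t)+K\log\frac1{p_1(b)}+O(K).\end{aligned} \tag{24}$$

The realized losses $\ell_t$ are convex, with $G_t=2(\|z_t\|+M)$ and $V=O(T)$. Apply Lemma 1 with $\eta\in\mathcal H$ within a factor of two of $(KLC^2/T^2)^{1/3}$. Since $KL=O(\log^5T)$, the definition of $\ell_t$ gives

$$R_T\le O\big(T^{1/3}C^{2/3}\log^{5/3}T\big)+\sum_t\langle\alpha_t-a_t,\theta_t\rangle. \tag{25}$$

The last sum is the regret of a basic estimator on the linear losses $-\langle\cdot,\theta_t\rangle$. Also, $\sum_t\|\theta_t\|^2=O(\epsilon^2T)$. With $\eta'=\epsilon^{-1}\sqrt{C/T}$, the bound (6) gives

$$\sum_t\langle\alpha_t-a_t,\theta_t\rangle=O\big(\epsilon\sqrt{CT}\big). \tag{26}$$

The algorithm uses at most $c_0\epsilon^{-(d-1)/2}\log^2T$ components, for a constant $c_0$. If $N\ge c_0\log^2T$, choose

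$$\epsilon=\max\big\{1/T,\ (c_0\log^2T/N)^{2/(d-1)}\big\}.$$

Then (25) and (26) give (23). For smaller $N$, use one basic estimator on the log-loss with rate $\sqrt{C/T}$. Its regret is $O(\sqrt{CT})$ by (6). □

*Theorem 2:* Suppose in addition that $S$ is a polytope. There is a constant $c$ such that, for all $N\ge c\log T$,

$$\mathcal R_N(T,C)=O\big(T^{1/3}C^{2/3}\log^{5/3}T\big).$$

*Proof of Theorem 2:* In Lemma 3, take $Y$ to be the vertex set of $S$. Then $e^{h_S(g)}\le\sum_{v\in Y}e^{\langle v,g\rangle}$. By (15), $K\psi_\pi(g/K)$ is nonincreasing in $K$. Hence (11) implies (14) with $\theta=0$. The proof of Lemma 4 now gives $O(\log T)$ components and $\theta_t=0$, so the last sum in (25) vanishes. □

*Remark 1:* In Algorithm 1, only the choice of $\eta'$ uses $C$. Following [1], one can run a copy for each $\eta'\in\mathcal H$ and combine the copies by Bayes' rule. This multiplies the number of components by $O(\log T)$ and adds $\log|\mathcal H|$ to the regret. The estimator of Theorem 2 does not use $C$ at all.

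## IV. Lower Bound and Examples

### A. Lower Bound

We say that the *cone condition* holds if there are a nonempty open subset $U$ of the unit sphere and a constant $\omega$ such that

$$\operatorname{dist}(Bu,\mathcal Z)\le\omega\qquad\text{for all }u\in U,\ B\ge0. \tag{27}$$

For $u$ uniform on $U$, define the approximation error

$$\gamma_N=\min_{v_1,\dots,v_N\in S}\mathbf E_u\Big[h_S(u)-\max_i\langle v_i,u\rangle\Big]. \tag{28}$$

On a very large observation, a mixture is only as good as its best component. The next theorem spends a fixed share of the second moment on about $C$ such observations. The rest of the sequence uses a block construction of the kind that is standard for the cube-root rate; see, e.g., [8].

*Theorem 3:* Under the assumptions of Section I, there is a constant $c>0$ such that $\mathcal R_N(T,C)\ge c\,T^{1/3}C^{2/3}$ for every $N$. Under the cone condition,

$$\mathcal R_N(T,C)\ge c\big(T^{1/3}C^{2/3}+\gamma_N\sqrt{CT}\big). \tag{29}$$

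Both bounds also hold for the expected regret of randomized estimators. The first holds for estimators that announce arbitrary densities.

*Proof of Theorem 3:* We construct a random admissible sequence that does not depend on the estimator. Fix an interior point $\alpha_0$ of $S$ and a unit vector $e$, and put $\Delta=(\Phi-\mathbf E_{\alpha_0}\|z\|^2)/2>0$. Let $b$ and $\kappa$ be small positive constants, chosen in this order, with

$$b\le\tfrac14,\qquad\alpha_0+be\in S,\qquad\kappa\le\min\{\tfrac14,\tfrac1{8D}\}.$$

Set

$$k=\lceil\kappa C\rceil,\quad B=\tfrac12\sqrt{\Delta T/k},\quad j=\lfloor\tfrac12T^{1/3}C^{2/3}\rfloor,\quad n=\lfloor T/(2j)\rfloor,\quad\delta=b/\sqrt n .$$

Then $k+jn\le T$ and $n\ge T/(4j)$.

*Large observations.* For $t\le k$, draw $u_t$ independently and uniformly from $U$. Let $z_t$ be a point of $\mathcal Z$ nearest to $Bu_t$, and let $\alpha_t$ maximize $\langle\cdot,u_t\rangle$ on $S$. We have $q_t\le\max_if_{v_{t,i}}$, and $A$ varies by at most $2DM$ on $S$. Hence the regret in round $t$ is at least

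$$B\Big(h_S(u_t)-\max_i\langle v_{t,i},u_t\rangle\Big)-2D(\omega+M).$$

The components are chosen before $u_t$ is drawn. The expected regret of these $k$ rounds is therefore at least

$$\tfrac12\sqrt{\Delta\kappa}\;\gamma_N\sqrt{CT}-2D(\omega+M)(\kappa C+1). \tag{30}$$

For small $\kappa$ and large $T$, these rounds satisfy $\sum_{t\le k}\|z_t\|^2\le2kB^2+2k\omega^2\le\Delta T$.

*Typical observations.* For $t>k$, draw $z_t$ independently from $f_{\alpha_0}$. Divide the first $jn$ of these rounds into $j$ blocks of length $n$. On each block, let the comparator be whichever of $\alpha_0$ and $\alpha_0+\delta e$ has the larger likelihood. After the blocks, let it be $\alpha_0$.

By (18) and (19), the comparator's log-likelihood on a block exceeds that of $\alpha_0$ by at least $(bX-\Lambda b^2)_+$, where

$$X=n^{-1/2}\sum_{t\in\text{block}}\langle e,z_t-\mu_{\alpha_0}\rangle .$$

The variable $X$ has mean zero and a fixed positive variance. Its fourth moment is bounded uniformly in $n$, because $\alpha_0$ is interior. Hölder's inequality gives

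$$\mathbf EX_+=\tfrac12\mathbf E|X|\ge\frac{(\mathbf EX^2)^{3/2}}{2(\mathbf EX^4)^{1/2}}\ge c_1>0.$$

Choose $b\le c_1/(2\Lambda)$. The $j$ variables $(bX-\Lambda b^2)_+$ are then independent, with mean at least $bc_1/2$ and bounded variance.

Let $\mathcal E$ be the event that their sum is at least $jbc_1/4$ and that $\sum_{t>k}\|z_t\|^2\le(\Phi-\Delta)T$. By Chebyshev's inequality, $\Pr(\mathcal E)\ge1/2$ for large $T$. We condition the sequence on $\mathcal E$. This leaves the law of the first $k$ rounds unchanged and ensures $\phi_2\le\Phi$.

Before conditioning, $\prod_{t>k}q_t(z_t)/f_{\alpha_0}(z_t)$ has expectation at most $1$. Jensen's inequality therefore gives

$$\mathbf E\Big[\sum_{t>k}\log\frac{q_t(z_t)}{f_{\alpha_0}(z_t)}\ \Big|\ \mathcal E\Big]\le\log2 .$$

Thus the expected regret of the rounds $t>k$ is at least

$$jbc_1/4-\log2. \tag{31}$$

*Drift and total regret.* Since $j\delta\le2bj^{3/2}T^{-1/2}\le bC$ and $C\ge4D$,

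$$C_\alpha\le2Dk+j\delta\le2D\kappa C+2D+bC\le C.$$

Now add (30) and (31). Since $C\le T^{1/3}C^{2/3}$, the negative terms total at most $jbc_1/8$ when $\kappa$ is small and $T$ is large. Some admissible sequence attains at least the average, which proves (29).

Taking $k=0$ proves the first bound, without using (4) or (27). The argument is unchanged if the expectations include the estimator's own randomness. □

Call $S$ *rounded* if $S=S'+r\mathbb B$ for some compact convex $S'$ and some $r>0$. Balls and ellipsoids are rounded. By Blaschke's rolling theorem [19], so is every convex body with a $C^2$ boundary.

*Corollary 1:* Suppose that $S$ is rounded and the cone condition holds. Then, for every $N\ge1$ and some constants $c,c'>0$,

$$c\ \le\ \frac{\mathcal R_N(T,C)}{T^{1/3}C^{2/3}+N^{-2/(d-1)}\sqrt{CT}}\ \le\ c'\log^4T. \tag{32}$$

In particular, the following hold.

1) For each fixed $N$, the minimax regret has the exact order $\sqrt{CT}$.

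2) Every estimator with $O(\log T)$ components, including that of [1], has worst-case regret $\Omega\big(\sqrt{CT}/(\log T)^{2/(d-1)}\big)$.

3) Up to powers of $\log T$, regret $T^{1/3}C^{2/3}$ requires, and is achieved with, $(T/C)^{(d-1)/12}$ components.

*Proof of Corollary 1:* Write each point in (28) as $v_i=v'_i+ry_i$, with $v'_i\in S'$ and $y_i\in\mathbb B$. For a unit vector $u$,

$$h_S(u)-\langle v_i,u\rangle\ge r(1-\langle y_i,u\rangle)\ge\tfrac r2\|u-y_i\|^2.$$

The unit vectors within distance $\vartheta$ of $y_i$ have spherical measure $O(\vartheta^{d-1})$. If $\vartheta$ is a small constant times $N^{-1/(d-1)}$, these $N$ sets cover at most half of $U$. Hence $\gamma_N\ge r\vartheta^2/4=\Omega(N^{-2/(d-1)})$.

Theorems 1 and 3 now give (32). The three consequences follow from (32) and, for the upper bound in the first, from (6). □

### B. Examples

*Example 1:* The Gaussian location family with identity covariance has $\mathcal Z=\mathbb R^d$. Products of Poisson, geometric or exponential distributions satisfy (27) with $U$ the directions in an open orthant. Corollary 1 applies to all of them on any rounded $S$ in the interior of the natural parameter space.

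For instance, take Gaussian locations in $\mathbb R^3$ and a constant drift budget. Ignoring logarithms, the minimax regret on a ball is

$$T^{1/3}+\sqrt T/N.$$

On a cube, $O(\log T)$ components achieve $T^{1/3}$ by Theorem 2. If the cube is enlarged by a ball of any fixed positive radius, the same number of components can achieve only $\sqrt T$.

*Example 2:* The components in (4) must lie in $S$, as they do in [1]. If the family extends regularly to a polytope containing $S$, one can avoid the lower bound by leaving $S$ and applying Theorem 2 to that polytope. Such an extension need not exist. Consider the base measure

$$e^{-\|z\|}(1+\|z\|)^{-d-3}\,dz .$$

Here $A(\alpha)$ is finite exactly when $\|\alpha\|\le1$. On this ball, the integrands that define moments up to order two are dominated by $(1+\|z\|)^{-d-1}$. Hence our assumptions hold with $S=\mathbb B$, and the cone condition holds as well. For this family, (32) is the minimax rate over all mixtures of $N$ members, with no further restriction on their parameters.

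## V. Conclusion

We have determined, up to logarithmic factors, the minimax regret of $N$-component density estimators on individual sequences with a bounded second moment, for rounded feasible sets under the cone condition. The regret is the cube-root rate plus the square-root rate of [1] multiplied by $N^{-2/(d-1)}$, which is the error of approximating the feasible set by a polytope with $N$ vertices. Under these conditions, no choice of learners or weights can improve the bound of [1] by a power of $T$ while the forecast remains a mixture of logarithmically many feasible densities.

The upper bound holds for every convex body, and polytopes admit the cube-root rate with $O(\log T)$ components. We leave open the exact logarithmic factors, the rates for bodies that are neither rounded nor polytopes, and whether the tradeoff can be attained in time nearly linear in $N$ per round.

## References

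[1] K. Gokcesu and S. S. Kozat, "Online density estimation of nonstationary sources using exponential family of distributions," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2017.2740003.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003, pp. 928–936.

[3] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[4] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *Proc. COLT*, 2021.

[5] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

[6] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[7] Y.-H. Wang, P. Zhao, and Z.-H. Zhou, "On the relation between interval regret and dynamic regret," arXiv:2609.34423, 2026.

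[8] Y. Li *et al.*, "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

[9] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," in *Proc. ICML*, 2025.

[10] P. Grünwald and S. de Rooij, "Asymptotic log-loss of prequential maximum likelihood codes," in *Proc. COLT*, 2005, pp. 652–667.

[11] P. Grünwald and W. Kotłowski, "Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong," arXiv:1002.0757, 2010.

[12] S. Bubeck, Y. Rabani, and M. Sellke, "Online multiserver convex chasing and optimization," arXiv:2004.07346, 2020.

[13] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, pp. 151–178, 1998.

[14] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, no. 2, pp. 335–373, 2004.

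[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[16] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[18] V. Vovk, "Aggregating strategies," in *Proc. COLT*, 1990, pp. 371–383.

[19] J. N. Brooks and J. B. Strantzen, "Blaschke's rolling theorem in $\mathbb R^n$," *Mem. Amer. Math. Soc.*, vol. 80, no. 405, 1989.
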